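\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{a4wide}
\usepackage{amsmath,amssymb}

\begin{document}

\begin{center}
{\Large \textbf{A rectifiable curve on which radial basis function networks
need infinitely many centroids}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\smallskip

\textbf{Abstract.} RBF networks with finitely many fixed centroids are known
not to be dense in $C(X)$ when $X$ has interior points. We show that every
finite set of centroids can fail already on a curve of finite length. The
curve is the graph of a differentiable function with any prescribed modulus of
continuity weaker than the Lipschitz one. One entire function cannot be
approximated on it, whatever the centroids and the activation. Yet the curve
contains no cycles with respect to almost every triple of centroids. The
example is sharp: one centroid suffices on a Lipschitz graph, and finitely
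many suffice on a $C^{1}$ arc and on a set of box dimension less than one.

\bigskip

\begin{center}
{\large \textbf{1. Introduction}}
\end{center}

RBF (Radial Basis Function) neural networks have been a standard tool for
fitting multivariate data since the work of Broomhead and Lowe \cite{Br}. A
hidden unit of such a network sees the input only through its distance to a
point, called the centroid of the unit. When the centroids may be chosen
freely and in any number, the networks are universal approximators under mild
conditions on the activation (see Park and Sandberg \cite{Park}).

Ismayilova and Ismayilov \cite{II} studied networks of the form
\begin{equation*}
H(\mathbf{x})=\sum_{i=1}^{m}w_{i}\,g\left( \Vert \mathbf{x}-\mathbf{c}_{i}\Vert
-\nu _{i}\right) ,\qquad \mathbf{x}\in \mathbb{R}^{d},  \tag{1.1}
\end{equation*}
where $g\in C(\mathbb{R})$. They asked what remains of universality if all
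centroids are taken from a fixed finite set
$S=\{\mathbf{c}_{1},\ldots ,\mathbf{c}_{k}\}$, while the number of units, the
weights and the shifts stay free. Denote this class of networks by
$\mathcal{G}(g,S)$. It is contained in the space
\begin{equation*}
\mathcal{R}(S)=\left\{ \sum_{i=1}^{k}g_{i}(\Vert \mathbf{x}-\mathbf{c}_{i}\Vert
):\ g_{i}\in C(\mathbb{R})\right\} .
\end{equation*}
If $g$ is not mean periodic, that is, if its translates span a dense subspace
of $C(\mathbb{R})$, then the two classes have the same closure in $C(X)$ for
every compact set $X$.

Two obstructions to density are given in \cite{II}. The first is an interior
point of $X$, when $d\geq 2$. By a theorem of Vitushkin and Henkin \cite{Vit}
on superpositions with smooth inner functions, it rules out all finite sets
$S$ at once. The second is a \textit{cycle} with respect to $S$, that is, a
finite set carrying a nonzero measure which annihilates $\mathcal{R}(S)$.
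Absence of cycles is equivalent to the possibility of interpolating arbitrary
data on finite subsets of $X$ (see \cite{Ism}). Sufficient conditions for
density go back to Sternfeld \cite{Str} and Sproston and Strauss \cite{Sp}.
For two inner functions the density problem was solved by Marshall and
O'Farrell \cite{Mar,Mar2}, and it is known that absence of cycles alone is not
enough in that case (see also \cite{Kh}). These results concern one given
family of inner functions. They do not tell whether density on a thin set can
always be restored by adding centroids.

In this paper we show that it cannot. We construct a rectifiable graph
$\Gamma $ on which $\mathcal{R}(S)$ is not dense for any finite $S$, and it
does not help to choose $S$ after the target function. At the same time,
three centroids chosen at random interpolate on all finite subsets of
$\Gamma $. The construction also shows that, for analytic inner functions, the
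conclusion of Vitushkin and Henkin holds with a single arc of finite length
in place of a cube. These results are proved in Sections 2 and 3. In Section 4
we show that neither the smoothness nor the dimension of $\Gamma $ can be
improved.

Measures on curves with vanishing projections also occur in the theory of
Heisenberg uniqueness pairs. Jaming and Kellay \cite{JK} used the dynamics
generated by two linear projections to prove uniqueness on several classes of
curves. Closest to our method is the work of Canto-Mart\'{\i}n, Hedenmalm and
Montes-Rodr\'{\i}guez \cite{CHM}. They used transfer operators to produce an
infinite dimensional space of measures on a hyperbola whose Fourier transforms
vanish on a lattice-cross. We use transfer operators too, through an
inequality of Lasota--Yorke type \cite{LY} in the spaces $C^{m}$, as in Ruelle
\cite{Ru}. The new ingredient is a fixed configuration of $2k$ segments which
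produces expanding maps from every sufficiently nondegenerate family of $k$
inner functions.

\bigskip

\begin{center}
{\large \textbf{2. Annihilating measures on systems of segments}}
\end{center}

Measures are finite signed Borel measures, smooth means $C^{\infty }$, and
$\Vert f\Vert $ is the uniform norm of a function $f$. For a family
$h=(h_{1},\ldots ,h_{k})$ of continuous functions on a compact set $X$ put
\begin{equation*}
\mathcal{B}(h)=\left\{ \sum_{i=1}^{k}g_{i}\circ h_{i}:\ g_{i}\in
C(\mathbb{R})\right\} \subset C(X).
\end{equation*}
A measure $\mu $ annihilates $\mathcal{B}(h)$ if and only if all its images
$(h_{i})_{\ast }\mu $ vanish. The $C^{m}$ norm of a measure on a line or on a
parametrized arc means the $C^{m}$ norm of its density.

For a compact interval $J$, let $C_{0}^{m}(J)$ be the Banach space of
functions $p\in C^{m}(\mathbb{R})$ vanishing outside $J$, with the norm
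$|p|_{m}=\max |p^{(m)}|$. This norm is equivalent to the usual $C^{m}$ norm,
and the inclusion $C_{0}^{m}(J)\subset C_{0}^{m-1}(J)$ is compact. Direct sums
carry the maximum norm.

\bigskip

\textbf{Theorem 2.1.} \textit{Let $v_{1},\ldots ,v_{k}$ be smooth near a
compact set $X\subset \mathbb{R}^{2}$. Let $0<\alpha <\beta _{i}$ and put}
\begin{equation*}
J_{i}=[-\beta _{i},\beta _{i}],\qquad J_{i}^{+}=[-\alpha ,\beta _{i}],\qquad
J_{i}^{-}=[-\beta _{i},\alpha ].
\end{equation*}
\textit{Assume $\gamma _{i}^{\pm }:J_{i}^{\pm }\rightarrow X$ are $2k$ smooth
arcs with disjoint images such that $v_{i}(\gamma _{i}^{\pm }(t))=t$, and that
the maps $T_{ji}^{\pm }=v_{j}\circ \gamma _{i}^{\pm }$ satisfy}
\begin{equation*}
T_{ji}^{\pm }(J_{i}^{\pm })\subset J_{j},\qquad (T_{ji}^{\pm })^{\prime
}>1\qquad (j\neq i).  \tag{2.1}
\end{equation*}
\textit{For $p=(p_{i}^{\pm })\in D_{m}=\bigoplus_{i,\pm
}C_{0}^{m}(J_{i}^{\pm })$ put $\mu _{p}=\sum_{i,\pm }(\gamma _{i}^{\pm
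})_{\ast }(p_{i}^{\pm }\,dt)$. Then for all sufficiently large $m$:}

\textit{(a) the measures $\mu _{p}$ that annihilate $\mathcal{B}(v)$ form an
infinite dimensional space;}

\textit{(b) there is a constant $C$ such that, for all $p\in D_{m}$ and
$f\in \mathcal{B}(v)$,}
\begin{equation*}
\left\vert \int f\,d\mu _{p}\right\vert \leq C\Vert f\Vert \max_{i}\Vert
(v_{i})_{\ast }\mu _{p}\Vert _{C^{m}}.
\end{equation*}

\textbf{Proof.} For $T=T_{ji}^{\pm }$ and $q\in C_{0}^{m}(J_{i}^{\pm })$, let
$L_{ji}^{\pm }q$ be equal to $(q\circ T^{-1})\,(T^{-1})^{\prime }$ on the range
of $T$ and to zero elsewhere. The derivatives of $q$ up to order $m$ vanish at
the ends of $J_{i}^{\pm }$, so $L_{ji}^{\pm }q\in C_{0}^{m}(J_{j})$. The
density of $(v_{j})_{\ast }\mu _{p}$ is
\begin{equation*}
(Ap)_{j}=p_{j}^{+}+p_{j}^{-}+\sum_{i\neq j}\left(
L_{ji}^{+}p_{i}^{+}+L_{ji}^{-}p_{i}^{-}\right) .
\end{equation*}
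This defines a bounded operator $A$ from $D_{m}$ to
$E_{m}=\bigoplus_{j}C_{0}^{m}(J_{j})$.

By (2.1), all the derivatives $(T^{-1})^{\prime }$ are bounded by a number
$\theta <1$. In the $m$-th derivative of $L_{ji}^{\pm }q$, the only term
containing $q^{(m)}$ is $(q^{(m)}\circ T^{-1})((T^{-1})^{\prime })^{m+1}$.
Hence
\begin{equation*}
|L_{ji}^{\pm }q|_{m}\leq \theta ^{m+1}|q|_{m}+C_{m}|q|_{m-1}.  \tag{2.2}
\end{equation*}

Take a smooth function $\chi :\mathbb{R}\rightarrow \lbrack 0,1]$ equal to $0$
for $t\leq -\alpha $ and to $1$ for $t\geq \alpha $. Define
$R:E_{m}\rightarrow D_{m}$ by $(Rq)_{i}^{+}=\chi q_{i}$ and
$(Rq)_{i}^{-}=(1-\chi )q_{i}$. Then $AR=I+B$, where by (2.2) and the Leibniz
rule
\begin{equation*}
|Bq|_{m}\leq 2k\theta ^{m+1}|q|_{m}+C_{m}^{\prime }|q|_{m-1}.
\end{equation*}
Let $m\geq 1$ be so large that $2k\theta ^{m+1}\leq 1/2$. Then
\begin{equation*}
|q|_{m}\leq 2|(I+sB)q|_{m}+2C_{m}^{\prime }|q|_{m-1},\qquad 0\leq s\leq 1.
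\end{equation*}
Since $E_{m}$ embeds compactly in $E_{m-1}$, each operator $I+sB$ has finite
dimensional kernel and closed range. The index is constant along a norm
continuous path of such operators \cite[Theorem IV.5.17]{Kato}. Thus $I+B$ has
index zero, and $Y=AR(E_{m})$ is closed and has finite codimension in $E_{m}$.

(a) Let $Z$ consist of all $z\in D_{m}$ with $z_{i}^{+}+z_{i}^{-}=0$ for every
$i$. This space is infinite dimensional, because $J_{i}^{+}$ and $J_{i}^{-}$
overlap, and $Z\cap R(E_{m})=\{0\}$. The condition $Az\in Y$ defines a subspace
of finite codimension in $Z$. For $z$ in this subspace choose $q$ with
$Az=ARq$. Then $z-Rq\in \ker A$, and linearly independent vectors $z$ give
linearly independent vectors $z-Rq$. Finally, $p\mapsto \mu _{p}$ is injective
since the arcs are disjoint.

(b) The range of $A$ contains $Y$, so it is closed. By the open mapping
theorem, for each $p$ there is $\tilde{p}$ with $A\tilde{p}=Ap$ and
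$|\tilde{p}|_{m}\leq C|Ap|_{m}$. For $f\in \mathcal{B}(v)$ we have
$\int f\,d\mu _{p}=\int f\,d\mu _{\tilde{p}}$, which gives the estimate.
\hfill $\square $

\bigskip

Any expansion in (2.1), however slight, is enough, since $m$ is at our
disposal. This allows us to work with almost parallel segments, which can be
placed on a graph.

\bigskip

\textbf{Definition 2.1.} \textit{The double fan $F_{n}$ is the union of the
$2n$ segments}
\begin{equation*}
\Lambda _{i}^{\pm }=\{(x,y):\ x=i(\pm 8n-y),\ |y|\leq 3\},\qquad i=1,\ldots ,n.
\end{equation*}
\textit{Its image under $(x,y)\mapsto (\varepsilon \rho x,\rho y)$ is denoted
by $F_{n}(\varepsilon ,\rho )$. The segments and their images are parametrized
by $y\in \lbrack -3,3]$. By $\mathcal{M}_{m}$ we denote the space of measures
on the fan whose density on each segment belongs to $C_{0}^{m}([-1,1])$.}

\bigskip

The segments $\Lambda _{i}^{+}$ point to $(0,8n)$ and the segments
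$\Lambda _{i}^{-}$ point to $(0,-8n)$. Their projections to the $x$-axis lie in
$[-11n^{2},11n^{2}]$. These projections are pairwise disjoint, since
$i(8n+3)<(i+1)(8n-3)$ for $i<n$.

\bigskip

\textbf{Definition 2.2.} \textit{Let $M\geq 1$. Smooth functions
$h_{1},\ldots ,h_{k}$ on the square $U=[-1/M,1/M]^{2}$ form an $M$-regular
family if the derivatives $\partial _{y}h_{i}$ do not vanish and the slopes
$a_{i}=\partial _{x}h_{i}/\partial _{y}h_{i}$ satisfy, for all $i$ and $j$,}
\begin{equation*}
\Vert a_{i}\Vert _{C^{2}(U)}\leq M,\qquad \Vert \nabla (a_{i}-a_{j})\Vert \leq
M|a_{i}-a_{j}|\ \text{ on }U.  \tag{2.3}
\end{equation*}

No lower bound on $|a_{i}-a_{j}|$ is required. The next theorem says that one
thin fan serves all $M$-regular families.

\bigskip

\textbf{Theorem 2.2.} \textit{For every $n$ and $M$ there is
$\varepsilon _{0}(n,M)\in (0,1)$ with the following property. Assume
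$0<\varepsilon ,\rho \leq \varepsilon _{0}(n,M)$ and $h$ is an $M$-regular
family of $k\leq n$ functions. Then $F_{n}(\varepsilon ,\rho )\subset U$, each
$h_{i}$ has nonvanishing derivative along each segment of
$F_{n}(\varepsilon ,\rho )$, and for all sufficiently large $m$:}

\textit{(a) the measures in $\mathcal{M}_{m}$ that annihilate $\mathcal{B}(h)$
form an infinite dimensional space;}

\textit{(b) there is a constant $C$ such that, for all
$\mu \in \mathcal{M}_{m}$ and $f\in \mathcal{B}(h)$,}
\begin{equation*}
\left\vert \int f\,d\mu \right\vert \leq C\Vert f\Vert \max_{i}\Vert
(h_{i})_{\ast }\mu \Vert _{C^{m}}.  \tag{2.4}
\end{equation*}
\textit{The constant $C$ and the least admissible $m$ may depend on $h$,
$\varepsilon $ and $\rho $.}

\bigskip

\textbf{Proof.} Fix $n$ and $M$. We write $o(1)$ for quantities that tend to
zero with $\max (\varepsilon ,\rho )$, uniformly over all $M$-regular families
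of at most $n$ functions.

Replace $h_{i}(x,y)$ by $h_{i}(\varepsilon \rho x,\rho y)$ and keep the
notation. The fan becomes $F_{n}$, and the slopes become
$\varepsilon a_{i}(\varepsilon \rho x,\rho y)$. Put
$Q_{t}=[-12n^{2},12n^{2}]\times \lbrack -t,t]$. For small $\rho $ the new
functions are defined on $Q_{5}$, and there
\begin{equation*}
\Vert a_{i}\Vert _{C^{2}}=o(1),\qquad \Vert \nabla (a_{i}-a_{j})\Vert \leq
\rho M|a_{i}-a_{j}|.  \tag{2.5}
\end{equation*}

The level curve of $h_{i}$ through $(x,y)\in Q_{4}$ is the graph of the
solution $s\mapsto Y_{i}(s;x,y)$ of
\begin{equation*}
\partial _{s}Y_{i}=-a_{i}(s,Y_{i}),\qquad Y_{i}(x;x,y)=y.
\end{equation*}
By (2.5) and the variational equations, this solution exists for
$|s|\leq 12n^{2}$, and $Y_{i}=y+o(1)$ in $C^{2}$ as a function of $(s,x,y)$.
Put $w_{i}(x,y)=Y_{i}(0;x,y)$. Then
\begin{equation*}
w_{i}=y+o(1)\ \text{ in }C^{2}(Q_{4}),\qquad h_{i}(x,y)=h_{i}(0,w_{i}(x,y)).
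\end{equation*}
So $h_{i}$ and $w_{i}$ differ by a smooth change of variable with nonvanishing
derivative. Such changes affect none of the assertions.

By (2.5) and Gronwall's inequality, $a_{i}-a_{j}$ vanishes either identically
or nowhere. In the first case $w_{i}=w_{j}$, and we may discard one of the two
functions. Thus we may assume that $a_{1}<\cdots <a_{k}$. Put
$\Delta _{j}=(a_{j+1}-a_{j})(0,0)>0$. By (2.5),
\begin{equation*}
\Delta _{j}=o(1),\qquad (a_{j+1}-a_{j})/\Delta _{j}=1+o(1)\ \text{ in }
C^{1}(Q_{5}).
\end{equation*}
Since $\partial _{x}w_{j}=a_{j}\partial _{y}w_{j}$, the function
$s\mapsto w_{j}(s,Y_{j+1}(s;x,y))$ has derivative
$(a_{j}-a_{j+1})\partial _{y}w_{j}$. Its values at $s=0$ and $s=x$ are
$w_{j+1}(x,y)$ and $w_{j}(x,y)$. Therefore, in $C^{1}(Q_{3})$,
\begin{equation*}
\frac{w_{j+1}-w_{j}}{\Delta _{j}}=\int_{0}^{x}\left(
\frac{a_{j+1}-a_{j}}{\Delta _{j}}\,\partial _{y}w_{j}\right)
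(s,Y_{j+1}(s;x,y))\,ds=x+o(1).  \tag{2.6}
\end{equation*}

Let $r$ be either $1/2$ or $5/2$, and define
\begin{equation*}
\sigma _{j}=\sum_{l<j}\left( l+\tfrac{1}{2}\right) \Delta _{l},\qquad
v_{j}=(1+\sigma _{j})w_{j},\qquad \beta _{j}=r+8n\sigma _{j},\qquad \alpha
=\frac{r}{2}.
\end{equation*}
Then $\beta _{j}=r+o(1)$. In $C^{1}(Q_{3})$ we have $v_{j}=y+o(1)$ and, by
(2.6),
\begin{equation*}
v_{j+1}-v_{j}=\Delta _{j}\left[ x+\left( j+\tfrac{1}{2}\right) y+o(1)\right] .
\end{equation*}
Substituting $x=i(\pm 8n-y)$, we find that on $\Lambda _{i}^{\pm }$
\begin{equation*}
(v_{j+1}\mp \beta _{j+1})-(v_{j}\mp \beta _{j})=\Delta _{j}\left[ \left(
j+\tfrac{1}{2}-i\right) (y\mp 8n)+o(1)\right] ,  \tag{2.7}
\end{equation*}
where the error is small in $C^{1}[-3,3]$. Here $|j+\frac{1}{2}-i|\geq \frac{1}{2}$
and $|y\mp 8n|\geq 5$. Hence the main term determines the sign of both
(2.7) and its derivative. The factor $j+\frac{1}{2}-i$ is negative for $j<i$
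and positive for $j\geq i$. Summing over consecutive indices, we obtain for all
distinct $i,j\leq k$
\begin{equation*}
\frac{dv_{j}}{dy}>\frac{dv_{i}}{dy}>0\ \text{ along }\Lambda _{i}^{\pm },
\tag{2.8}
\end{equation*}
\begin{equation*}
v_{j}-\beta _{j}<v_{i}-\beta _{i}\ \text{ on }\Lambda _{i}^{+},\qquad
v_{j}+\beta _{j}>v_{i}+\beta _{i}\ \text{ on }\Lambda _{i}^{-}.  \tag{2.9}
\end{equation*}

Along every segment of the fan, $v_{i}=y+o(1)$ has positive derivative and its
range contains $J_{i}$. Let $\gamma _{i}^{\pm }$ be the part of
$\Lambda _{i}^{\pm }$ on which $v_{i}\in J_{i}^{\pm }$, parametrized by
$v_{i}$. On $\gamma _{i}^{+}$ we have $v_{j}\leq \beta _{j}$ by (2.9), and
$v_{j}\geq -r/2+o(1)>-\beta _{j}$. Symmetrically, $v_{j}\in J_{j}$ on
$\gamma _{i}^{-}$. Together with (2.8) this proves (2.1). So Theorem 2.1
applies for both values of $r$.

For $r=1/2$ the arcs lie in the strip $|y|<1$. Hence all measures $\mu _{p}$
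belong to $\mathcal{M}_{m}$, and (a) follows.

For $r=5/2$ the arcs contain the parts of $\Lambda _{i}^{\pm }$, $i\leq k$,
with $|y|\leq 1$. This proves (b) for measures in $\mathcal{M}_{m}$ carried by
these $2k$ segments. To include the remaining segments, consider the bounded
operator
\begin{equation*}
\widetilde{A}:D_{m}\oplus \mathcal{M}_{m}\rightarrow E_{m},\qquad
\widetilde{A}(p,\mu )=\left( (v_{j})_{\ast }(\mu _{p}+\mu )\right) _{j=1}^{k}.
\end{equation*}
It is well defined because $|v_{j}|<\beta _{j}$ for $|y|\leq 1$. Its range
contains the closed subspace $Y$ of finite codimension from the proof of
Theorem 2.1, and so it is closed. Thus for $\mu \in \mathcal{M}_{m}$ there is
$(p,\tilde{\mu})$ with $\widetilde{A}(p,\tilde{\mu})=\widetilde{A}(0,\mu )$ and
with norm at most $C|\widetilde{A}(0,\mu )|_{m}$. The measures $\mu $ and
$\mu _{p}+\tilde{\mu}$ agree on $\mathcal{B}(v)$, which gives (2.4).
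\hfill $\square $

\bigskip

\begin{center}
{\large \textbf{3. A curve that needs infinitely many centroids}}
\end{center}

We now answer three questions about a thin compact set $X$.

1) Is there a finite set $S$ for which $\mathcal{R}(S)$ is dense in $C(X)$?

2) If not, can each target be approximated with its own finite set of
centroids?

3) If density fails for all finite sets $S$, is this always caused by cycles?

\smallskip

All three answers are negative for one and the same curve. Let $d\geq 2$, and
identify $\mathbb{R}^{2}$ with a coordinate plane in $\mathbb{R}^{d}$.

\bigskip

\textbf{Theorem 3.1.} \textit{Assume $\omega :(0,1]\rightarrow (0,\infty )$ is
nondecreasing and $\omega (t)/t\rightarrow \infty $ as $t\rightarrow 0$. Then
there is an everywhere differentiable function
$\varphi :[0,1]\rightarrow \mathbb{R}$ of bounded variation, smooth on
$(0,1]$, with}
\begin{equation*}
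|\varphi (x)-\varphi (x^{\prime })|\leq C\omega (|x-x^{\prime }|)\qquad (x\neq
x^{\prime }),
\end{equation*}
\textit{whose graph $\Gamma $ has the following properties.}

\textit{(a) For every finite set $S\subset \mathbb{R}^{d}$, the closure of
$\mathcal{R}(S)$ has infinite codimension in $C(\Gamma )$. The same is true of
$\mathcal{B}(h)$ for every finite family of functions that are continuous on
$\Gamma $ and real analytic near the point $(0,\varphi (0))$, with
$\partial _{y}h_{i}\not\equiv 0$ near this point.}

\textit{(b) The union of the spaces $\overline{\mathcal{R}(S)}$ over all finite
sets $S\subset \mathbb{R}^{d}$ is of the first category in $C(\Gamma )$. There
is a real entire function $f$ such that}
\begin{equation*}
\inf_{H\in \mathcal{G}(g,S)}\ \max_{\Gamma }|f-H|>0
\end{equation*}
\textit{for every finite $S\subset \mathbb{R}^{d}$ and every
$g\in C(\mathbb{R})$.}

\textit{(c) For almost every triple of points of $\mathbb{R}^{d}$, the curve
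$\Gamma $ contains no cycles with respect to this triple, and hence none with
respect to any set $S$ containing it.}

\bigskip

\textbf{Proof.} On $\mathbb{R}^{2}$, the squared distances to a centroid and to
its orthogonal projection on $\mathbb{R}^{2}$ differ by a constant. So it is
enough to consider $d=2$. We write
$u_{\mathbf{c}}(\mathbf{x})=\Vert \mathbf{x}-\mathbf{c}\Vert ^{2}$.

For $n\geq 2$ put $M_{n}=e^{n^{2}}$ and
$\varepsilon _{n}=\varepsilon _{0}(n,M_{n})$. The segments of $F_{n}$ are not
vertical and have disjoint projections. Hence there is a smooth function
$\Phi _{n}$ with compact support whose graph contains $F_{n}$. Put
\begin{equation*}
\varphi _{n}(x)=\rho _{n}\Phi _{n}\left( \frac{x-1/n}{\varepsilon _{n}\rho
_{n}}\right) .
\end{equation*}
Choose $\rho _{n}\in (0,\varepsilon _{n}]$ so small that $\varphi _{n}$ is
supported in $|x-1/n|\leq 1/M_{n}$, has total variation at most $2^{-n}$, and
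satisfies
\begin{equation*}
|\varphi _{n}(x)-\varphi _{n}(x^{\prime })|\leq 2^{-n}\omega (|x-x^{\prime }|).
\end{equation*}
The last requirement can be met because the Lipschitz constant of
$\varphi _{n}$ does not depend on $\rho _{n}$. Indeed, the inequality then
holds for $|x-x^{\prime }|$ below a threshold independent of $\rho _{n}$, and
above this threshold it holds once $\Vert \varphi _{n}\Vert $ is small. The
supports of the functions $\varphi _{n}$ are disjoint.

Let $b$ be a smooth function on $[0,1]$ such that
\begin{equation*}
e^{-1/x}\leq b(x)-b(0)\leq 2e^{-1/x}\qquad (0<x\leq 1),  \tag{3.1}
\end{equation*}
and define
\begin{equation*}
\varphi =b+\sum_{n=2}^{\infty }\varphi _{n}.
\end{equation*}
This function has all the stated regularity properties, with
$\varphi ^{\prime }(0)=0$. Its graph contains the sets
\begin{equation*}
\Gamma _{n}=\Theta _{n}(F_{n}(\varepsilon _{n},\rho _{n})),\qquad \Theta
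_{n}(x,y)=\left( \tfrac{1}{n}+x,\ b\left( \tfrac{1}{n}+x\right) +y\right) .
\end{equation*}
We transfer the spaces $\mathcal{M}_{m}$ to $\Gamma _{n}$ by $\Theta _{n}$. We
prove (a) and (b) for every such $b$, and then choose $b$ so that (c) holds.

\smallskip

(a) After a translation, $b(0)=0$. Let $G$ be the product of all the functions
$\partial _{y}h_{i}$ and of those Jacobians
$\partial _{x}h_{i}\,\partial _{y}h_{j}-\partial _{x}h_{j}\,\partial _{y}h_{i}$
which do not vanish identically near the origin. Then $G$ is a nonzero analytic
function, so
\begin{equation*}
G(x,y)=y^{q}\left( G_{0}(x)+yG_{1}(x,y)\right)
\end{equation*}
with $q\geq 0$, $G_{0}$ and $G_{1}$ analytic, and $G_{0}\not\equiv 0$. For small
$x>0$, $|G_{0}(x)|$ is bounded below by a power of $x$.

Let $U_{n}=[-1/M_{n},1/M_{n}]^{2}$ with $n$ large. By (3.1), the points of
$\Theta _{n}(U_{n})$ have abscissa comparable to $1/n$ and ordinate comparable
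to $e^{-n}$. Hence $|G|\geq e^{-Cn}$ on this set, where $C$ denotes constants
independent of $n$. The factors of $G$ are bounded, so each of them has a lower
bound of the same form.

The slope of $h_{i}\circ \Theta _{n}$ is
\begin{equation*}
a_{i}=\frac{\partial _{x}h_{i}}{\partial _{y}h_{i}}\circ \Theta _{n}+b^{\prime
}\left( \tfrac{1}{n}+x\right) .
\end{equation*}
It follows that $\Vert a_{i}\Vert _{C^{2}(U_{n})}\leq e^{Cn}$, and that for each
pair $i,j$ either $a_{i}\equiv a_{j}$ or $|a_{i}-a_{j}|\geq e^{-Cn}$ on $U_{n}$.
Since $M_{n}=e^{n^{2}}$, the family $(h_{i}\circ \Theta _{n})$ is
$M_{n}$-regular for all large $n$. Thus all conclusions of Theorem 2.2 hold for
$h$ on $\Gamma _{n}$ when $n$ is large. In particular, $\Gamma $ carries
infinitely many linearly independent annihilating measures. This applies to
$h_{i}=u_{\mathbf{c}_{i}}$, because $\partial _{y}u_{\mathbf{c}}\not\equiv 0$
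for every $\mathbf{c}$.

\smallskip

(b) Fix $k$, put $N=2k+1$, and regard
$S=(\mathbf{c}_{1},\ldots ,\mathbf{c}_{k})$ as a point of $\mathbb{R}^{2k}$. By
the proof of (a), for each $S$ there are integers $n,m,C$, monomials
$e_{1},\ldots ,e_{N}$ in $x$ and $y$, and measures
$\mu _{1}^{S},\ldots ,\mu _{N}^{S}\in \mathcal{M}_{m+1}$ on $\Gamma _{n}$ with
the following properties:

(i) $\Vert \mathbf{c}_{i}\Vert \leq C$, and the derivatives of
$u_{\mathbf{c}_{i}}$ along the arcs of $\Gamma _{n}$ are at least $1/C$ in
absolute value;

(ii) inequality (2.4) holds on $\Gamma _{n}$ for $h_{i}=u_{\mathbf{c}_{i}}$;

(iii) each $\mu _{l}^{S}$ annihilates $\mathcal{R}(S)$ and has $C^{m+1}$ norm
at most $C$, and the matrix $\left( \int e_{j}\,d\mu _{l}^{S}\right) $ is the
identity.

For the last condition, take $N$ linearly independent annihilating measures.
Their moment matrix has rank $N$ by the Weierstrass theorem. Choose $N$
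monomials giving an invertible minor and pass to linear combinations of the
measures.

The data $(n,m,C,e_{1},\ldots ,e_{N})$ divide $\mathbb{R}^{2k}$ into countably
many bounded classes. Fix a class $\Sigma $, and let $V_{\Sigma }$ be the
closure of $\bigcup_{S\in \Sigma }\mathcal{R}(S)$ in $C(\Gamma )$.

Let $S,S^{\prime }\in \Sigma $ and $\Vert S-S^{\prime }\Vert \leq \delta $,
where $\delta $ is small in terms of the class. By (i), for $\mathbf{c}$ on the
segment $[\mathbf{c}_{i},\mathbf{c}_{i}^{\prime }]$ the derivatives of
$u_{\mathbf{c}}$ along the arcs are at least $1/(2C)$ in absolute value. By the
change of variables formula and (iii), the density of
$(u_{\mathbf{c}})_{\ast }\mu _{l}^{S^{\prime }}$ is then of class $C^{m+1}$
jointly in its argument and in $\mathbf{c}$, with bounds depending only on the
class. It vanishes for $\mathbf{c}=\mathbf{c}_{i}^{\prime }$. So its $C^{m}$
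norm is $O(\delta )$ for $\mathbf{c}=\mathbf{c}_{i}$. By (ii), every
$f\in \mathcal{R}(S)$ satisfies
\begin{equation*}
\max_{l}\left\vert \int f\,d\mu _{l}^{S^{\prime }}\right\vert \leq C_{\Sigma
}\,\delta \,\Vert f\Vert .  \tag{3.2}
\end{equation*}

Choose a $\delta $-net in $\Sigma $ with $O(\delta ^{-2k})$ points. Condition
(3.2) is closed in $f$, so every $f\in V_{\Sigma }$ satisfies it for some
$S^{\prime }$ in the net. Now fix $f_{0}\in C(\Gamma )$, and put
$f_{z}=f_{0}+\sum_{l}z_{l}e_{l}$ for $z\in \lbrack -1,1]^{N}$. If
$f_{z}\in V_{\Sigma }$, then for some $S^{\prime }$ in the net
\begin{equation*}
z_{l}=-\int f_{0}\,d\mu _{l}^{S^{\prime }}+O(\delta ),\qquad l=1,\ldots ,N.
\end{equation*}
Such points $z$ fill a set of volume $O(\delta ^{N-2k})=O(\delta )$. Letting
$\delta \rightarrow 0$, we see that $f_{z}\notin V_{\Sigma }$ for almost all
$z$.

Thus every function can be moved out of the closed set $V_{\Sigma }$ by adding
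a polynomial of bounded degree with arbitrarily small coefficients. Hence
$V_{\Sigma }$ is nowhere dense in $C(\Gamma )$. For the same reason, its
preimage under restriction is nowhere dense in the Fr\'{e}chet space of entire
functions on $\mathbb{C}^{2}$ that are real on $\mathbb{R}^{2}$. There are
countably many pairs $(k,\Sigma )$, so Baire's theorem gives (b).

\smallskip

(c) Fix noncollinear points $\mathbf{c}_{1},\mathbf{c}_{2},\mathbf{c}_{3}$ and
write $u_{i}=u_{\mathbf{c}_{i}}$. For $N\geq 2$, let $W_{N}$ be the set of
tuples $(\mathbf{z}_{1},\ldots ,\mathbf{z}_{N})$ of distinct points of the plane
such that for every $l$ and every $i$ there is $l^{\prime }\neq l$ with
$u_{i}(\mathbf{z}_{l})=u_{i}(\mathbf{z}_{l^{\prime }})$. The points of a cycle
that have nonzero mass form such a tuple. The set $W_{N}$ is semialgebraic, and
every semialgebraic set is a finite union of smooth manifolds \cite{BCR}. We
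claim that
\begin{equation*}
\dim W_{N}<N.  \tag{3.3}
\end{equation*}

Let $P_{i}$ be the partition of $\{1,\ldots ,N\}$ according to the values
$u_{i}(\mathbf{z}_{l})$. It has at most $N/2$ blocks. If (3.3) fails, then
$W_{N}$ contains a manifold $W$ of dimension at least $N$ on which the three
partitions are constant. For $i\neq j$, let
$\pi _{ij}:W\rightarrow \mathbb{R}^{P_{i}}\times \mathbb{R}^{P_{j}}$ record the
values of $u_{i}$ and $u_{j}$ on the blocks. This map has finite fibers, since
two circles with different centers meet in at most two points. By the constant
rank theorem, it is an immersion on a dense open subset of $W$. So
$\dim W=N$, each $P_{i}$ has $N/2$ blocks, and at some point of $W$ all three
maps $\pi _{ij}$ have invertible differentials.

At this point the vectors $\nabla u_{1}(\mathbf{z}_{l})$,
$\nabla u_{2}(\mathbf{z}_{l})$, $\nabla u_{3}(\mathbf{z}_{l})$ are pairwise
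independent for every $l$. Therefore
\begin{equation*}
d(u_{3}(\mathbf{z}_{l}))=p_{l}\,d(u_{1}(\mathbf{z}_{l}))+q_{l}\,d(u_{2}(\mathbf{z}_{l})),
\qquad p_{l}q_{l}\neq 0.
\end{equation*}
In the basis of the cotangent space given by $\pi _{12}$, this covector involves
exactly the two blocks of $P_{1}$ and $P_{2}$ that contain $l$. So if
$l\neq l^{\prime }$ lie in one block of $P_{3}$, they also lie in one block of
$P_{1}$ and in one block of $P_{2}$. Then all three centroids lie on the
perpendicular bisector of $\mathbf{z}_{l}$ and $\mathbf{z}_{l^{\prime }}$. This
contradiction proves (3.3).

We now choose $b$ at random. Enumerate as $I_{1},I_{2},\ldots $ the open
intervals with rational endpoints in $(0,2)$. Let $\psi _{j}$ be smooth,
positive on $I_{j}$ and zero elsewhere, with
$\psi _{j}(x)\leq 2^{-j}e^{-1/x}$ for $x>0$ and
$\Vert \psi _{j}\Vert _{C^{j}}\leq 2^{-j}$. Let $\psi _{0}=1$, and put
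\begin{equation*}
b(x)=e^{-1/x}+\sum_{j=0}^{\infty }\xi _{j}\psi _{j}(x),
\end{equation*}
where the $\xi _{j}$ are independent and uniformly distributed on $[0,1]$. Every
such function is smooth and satisfies (3.1).

Suppose the points $\mathbf{z}_{l}=(x_{l},y_{l})$ of a tuple from $W_{N}$ lie on
$\Gamma $. Their abscissae are distinct. Choose disjoint intervals
$I_{j_{l}}\ni x_{l}$ for those $l$ with $x_{l}>0$, and put $j_{l}=0$ if
$x_{l}=0$. There are countably many choices of $(N,j_{1},\ldots ,j_{N})$. Fix
one, and fix all the $\xi _{j}$ with other indices. The equations
$y_{l}=\varphi (x_{l})$ form a linear system for
$(\xi _{j_{1}},\ldots ,\xi _{j_{N}})$. After reordering, its matrix is
triangular with positive diagonal. The solution is a smooth function of the
tuple on the manifold given by the conditions $x_{l}\in I_{j_{l}}$ for $j_{l}>0$
and $x_{l}=0$ for $j_{l}=0$. By (3.3), the tuples from $W_{N}$ produce a set of
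solutions of measure zero in $\mathbb{R}^{N}$.

Hence, for each noncollinear triple, almost surely no tuple from any $W_{N}$
lies on $\Gamma $. The pairs consisting of a sequence $(\xi _{j})$ and a triple
for which such a tuple exists form a $\sigma $-compact set. So Fubini's theorem
applies, and almost every choice of $b$ satisfies (c). \hfill $\square $

\bigskip

The condition $\partial _{y}h_{i}\not\equiv 0$ in (a) cannot be dropped, since
every continuous function on a graph is a function of $x$. For arcs that are not
graphs no condition is needed.

\bigskip

\textbf{Corollary 3.1.} \textit{There is a simple arc
$\Gamma ^{\ast }\subset \mathbb{R}^{2}$ of finite length such that
$\overline{\mathcal{B}(h)}$ has infinite codimension in $C(\Gamma ^{\ast })$
for every finite family $h$ of functions that are real analytic in a
neighborhood of $\Gamma ^{\ast }$.}

\bigskip

\textbf{Proof.} Prolong $\Gamma $ horizontally at both ends until it meets a
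circle surrounding it. Take a segment and a sequence of disjoint closed discs
whose diameters lie on it and converge to its endpoint. Inside the discs place
concentric smaller copies of this figure, rotated so that the images of the
$y$-axis are pairwise nonparallel. In each remaining ring, join the two ends of
the copy to the two ends of the diameter by disjoint arcs whose length is at
most a constant times the radius. Replacing the diameters by the resulting
curves gives a simple arc $\Gamma ^{\ast }$ of finite length.

We may assume that the neighborhood is connected and that no $h_{i}$ is
constant. Then each $h_{i}$ has identically zero derivative in at most one
direction, up to sign. So Theorem 3.1(a) applies to all but finitely many of the
copies of $\Gamma $. \hfill $\square $

\bigskip

In particular, it does not help on $\Gamma ^{\ast }$ to give each centroid its
own ellipsoidal norm, or to add ridge functions with finitely many directions.

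\bigskip

\begin{center}
{\large \textbf{4. Sets on which finitely many centroids suffice}}
\end{center}

In this section we check that the curve of Theorem 3.1 lies on the border of
what is possible. For $Z\subset X$, let $\tau (Z)$ be the set of points
$\mathbf{x}\in Z$ such that, for every $\mathbf{c}\in S$, some other point of
$Z$ is at the same distance from $\mathbf{c}$ as $\mathbf{x}$. We use the
following result of Sternfeld \cite{Str} (see also \cite{Sp}): if $X$ is compact
and $\tau ^{n}(X)=\emptyset $ for some $n$, then $\mathcal{R}(S)=C(X)$. The next
theorem is an elementary consequence. Its last part uses a counting argument
familiar from embedding theorems (cf. \cite{SYC}).

\bigskip

\textbf{Theorem 4.1.} \textit{Assume $X\subset \mathbb{R}^{d}$ is compact. In
each of the following cases there is a finite set $S$ with
$\mathcal{R}(S)=C(X)$, so that $\mathcal{G}(g,S)$ is dense in $C(X)$ whenever
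$g$ is not mean periodic:}

\textit{(a) $X$ is the graph of a Lipschitz function on $[0,1]$, in which case
one centroid is enough;}

\textit{(b) $X$ is a simple $C^{1}$ arc with nonvanishing tangent vector;}

\textit{(c) the lower box dimension of $X$ is less than $1$.}

\bigskip

\textbf{Proof.} (a) If $\varphi $ is Lipschitz, then so is $\varphi ^{2}$. Hence
$(x+R)^{2}+\varphi (x)^{2}$ is strictly increasing for large $R$, and the
distance to $(-R,0)$ is injective on $X$.

(b) Let $\gamma :[0,L]\rightarrow X$ be the parametrization by arc length.
Choose $r>0$ such that $\gamma ^{\prime }(s)\cdot \gamma ^{\prime }(t)>0$ for
$|s-t|\leq r$. Then $\Vert \gamma (s)-\gamma (t)\Vert $ is strictly increasing
in $s$ for $t\leq s\leq t+r$. Choose $\eta \in (0,r)$ such that this distance
exceeds $\eta $ for $|s-t|\geq r$. Take the centroids $\gamma (i\eta )$,
$0\leq i\leq L/\eta $. If $i\eta \leq s\leq (i+1)\eta $, then no other point of
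$\gamma ([i\eta ,L])$ has the same distance to $\gamma (i\eta )$ as
$\gamma (s)$. By induction, $\tau ^{i}(X)\subset \gamma ((i\eta ,L])$ for
$i\geq 1$, and this set is eventually empty.

(c) Choose $s$ and $k$ such that the lower box dimension of $X$ is less than $s$
and $s<k/(k+1)$. If $\tau (X)\neq \emptyset $ for
$S=(\mathbf{c}_{1},\ldots ,\mathbf{c}_{k})$, then for some integer $j$ there are
$\mathbf{x},\mathbf{y}_{1},\ldots ,\mathbf{y}_{k}\in X$ with
\begin{equation*}
\Vert \mathbf{x}-\mathbf{y}_{i}\Vert \geq 1/j,\qquad \Vert \mathbf{c}_{i}\Vert
\leq j,\qquad \Vert \mathbf{x}-\mathbf{c}_{i}\Vert =\Vert
\mathbf{y}_{i}-\mathbf{c}_{i}\Vert .
\end{equation*}
Fix $j$. For arbitrarily small $\delta $, the set $X$ is covered by at most
$\delta ^{-s}$ balls of radius $\delta $. Once the balls containing the $k+1$
points are chosen, each $\mathbf{c}_{i}$ is confined to a slab of width
$O(\delta )$. Thus these tuples $S$ lie in a set of measure
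$O(\delta ^{k-s(k+1)})$, which tends to zero. So $\tau (X)=\emptyset $ for
almost every $S$. \hfill $\square $

\bigskip

The number of centroids in (b) cannot be bounded, even for smooth arcs in the
plane. This follows from a finite version of Theorem 3.1(a).

\bigskip

\textbf{Theorem 4.2.} \textit{For every $k$ there is a union
$X_{k}\subset \mathbb{R}^{2}$ of $2k(2k+1)$ disjoint segments with the following
property. If $S\subset \mathbb{R}^{d}$ has at most $k$ points and $X$ is a
compact set containing $X_{k}$, then $\overline{\mathcal{R}(S)}$ has infinite
codimension in $C(X)$. In particular, this holds for every smooth arc passing
through these segments.}

\bigskip

\textbf{Proof.} We may assume that $S$ consists of $k$ distinct points of the
plane. Call a pair $(\mathbf{p},\mathbf{e})$, formed by a point and a unit
vector, \textit{bad} for $S$ if $\mathbf{p}$ lies on a line through two points of
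$S$, or if $(\mathbf{p}-\mathbf{c})\cdot \mathbf{e}=0$ for some
$\mathbf{c}\in S$. The bad pairs form a two dimensional subset of a three
dimensional manifold.

Let $\Omega $ be the set of $(2k+1)$-tuples of pairs that are all bad for a
common $S$. It is the projection of a semialgebraic set of dimension at most
$2k+2(2k+1)<3(2k+1)$. Neither projection nor closure increases the dimension of
a semialgebraic set \cite[Section 2.8]{BCR}, so $\Omega $ is nowhere dense.
Choose a tuple $(\mathbf{p}_{l},\mathbf{e}_{l})$, $l=1,\ldots ,2k+1$, with
distinct points $\mathbf{p}_{l}$, and a number $\eta \in (0,1)$, such that the
tuple stays outside $\Omega $ when each point is moved and each vector is
rotated by at most $\eta $.

Given $S$, there is then an index $l$ for which no such perturbation of
$(\mathbf{p}_{l},\mathbf{e}_{l})$ is bad. Use orthonormal coordinates with origin
$\mathbf{p}_{l}$ and with the $y$-axis along $\mathbf{e}_{l}$, and write
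$\mathbf{c}_{i}=(s_{i},t_{i})$. Then $\Vert \mathbf{c}_{i}\Vert \geq \eta $ and
$|t_{i}|\geq \Vert \mathbf{c}_{i}\Vert \sin \eta $, and every line through two
centroids is at distance at least $\eta $ from the origin. The slopes of the
functions $u_{\mathbf{c}_{i}}$ satisfy
\begin{equation*}
a_{i}=\frac{x-s_{i}}{y-t_{i}},\qquad
a_{i}-a_{j}=\frac{\ell _{ij}(x,y)}{(y-t_{i})(y-t_{j})}\qquad (i\neq j),
\end{equation*}
where $\ell _{ij}$ is a nonconstant affine function vanishing at
$\mathbf{c}_{i}$ and $\mathbf{c}_{j}$. The ratio
$|\ell _{ij}|/\Vert \nabla \ell _{ij}\Vert $ is the distance to the line through
these points. Hence the family $(u_{\mathbf{c}_{i}})$ is $M$-regular, with $M$
depending only on $\eta $.

Let $X_{k}$ be the union of the $2k+1$ fans $F_{k}(\varepsilon ,\varepsilon )$
drawn in these coordinate systems, where $\varepsilon \leq \varepsilon _{0}(k,M)$
is so small that the fans are disjoint. For every $S$, Theorem 2.2(a) applies to
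one of them. \hfill $\square $

\bigskip

\textbf{Remark.} Let $g$ be a continuous function that is not mean periodic, for
instance the Gaussian, and let $S$ be a typical set of at least three centroids.
By Theorem 3.1(c), networks from $\mathcal{G}(g,S)$ reproduce arbitrary data on
any finite sample from $\Gamma $ exactly. For the entire function of Theorem
3.1(b), the uniform error of all these networks on $\Gamma $ nevertheless stays
above a positive constant, however dense the sample is and however many units are
used.

\end{document}
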